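# Where Zen-NAS Stops: A Sharp Population Law for Evolutionary Search under an Inference Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Zen-NAS designs a network by maximizing a training-free score under an inference budget. Its optimizer keeps the $N$ best architectures seen so far and mutates one block at a time. Much work has asked whether the score predicts accuracy. We ask whether the optimizer finds the maximum of the score. For the search over $D\ge2$ real-valued block widths, with the noiseless wide-layer score and a FLOPs or model-size budget, we prove that it almost surely does not, for any population size and any number of iterations. We then determine the size of the loss. For a random initial population and blocks of similar depth, the score gap left after infinitely many iterations has the exact order $N^{-4/(D-1)}$, with Weibull-type tail bounds on both sides. Unlimited evolution is therefore as accurate as drawing $N^2$ random architectures that exhaust the budget. Mutating two blocks at once removes the obstruction.

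## 1. Introduction

A zero-shot Neural Architecture Search (NAS) method has two parts: a score that is cheap to evaluate, and an optimizer that maximizes it within a budget. Zen-NAS [6] pairs the Zen-Score with a simple evolutionary algorithm. Each iteration picks a member of the population, mutates one block, and discards the result if it is over budget. Otherwise the child is added and the lowest-scoring member is dropped. The search is run until the curve of the best score is flat, and different scores are compared through the architectures found in this way.

This comparison presumes that a flat curve signals a maximum. At the budget, however, a better architecture can only be reached by moving cost from one block to another, which no single mutation can do. The population offers a way around this, because one block can shrink and a descendant can spend the savings elsewhere. But each such exchange is limited by the score range that selection still tolerates, and selection keeps narrowing that range. How much does the population actually buy?

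The paper makes three contributions.

- We prove that the search stops strictly below the maximal score with probability one, for every population size and every non-optimal start.
- Our main result is that **the final gap has order $N^{-4/(D-1)}$**, with no logarithmic loss. It is the gap that $N$ random samples would leave on a budget surface of half the dimension.
- We show that two-block mutation reaches expected gap $O((N/n)^{2/3})$ after $n$ iterations, with an exponent independent of $D$.

## 2. Related Work

Work following Zen-NAS has mostly concerned the score. ZiCo [5] uses a new score within a similar evolutionary search. DeepMAD [12] uses a closed-form entropy score and replaces evolution by mathematical programming. Rumiantsev and Coates [11] study the effect of noise in the score. Lv et al. [7] analyze hitting times of evolutionary NAS on finite search spaces.

Classical convergence theorems for elitist algorithms require that mutation can always reach near-optimal points [10]. It is well known that a single search point with one-coordinate moves gets stuck on a coupling constraint. Moves in two coordinates are the standard remedy, both for bit strings [9] and in convex optimization [8], and our Theorem 3 adapts that idea. Evolution strategies can also stall at a constraint because their step size collapses [1], whereas the mutation law here is fixed. Our Lemma 1 uses takeover times and family-tree depths, in the spirit of Witt [14]. To our knowledge, none of this work determines how the error of a stalled search depends on the population size.

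The search is also a branching particle system with selection, and it resembles nested sampling [13]. For such systems on the line, the finite population reduces the speed by order $(\log N)^{-2}$ [4, 2]. Particles selected for closeness to a point have a free-boundary limit [3]. From this literature we borrow the comparison with branching processes killed at deterministic barriers. In our problem the surviving region shrinks to a point at two different rates, and the comparison must hold for a time polynomial in $N$.

## 3. Search under an Inference Budget

### 3.1 Notations

A vanilla convolutional network has $L$ searched layers, grouped into $D\ge2$ consecutive blocks. Block $i$ has $\ell_i$ layers of width $m_i>0$. We write $n_j$ for the width of layer $j$. The input width $n_0$ and the width $n_{L+1}$ of a final layer are fixed. Put
$$\zeta=\frac{D+1}{2},\qquad \lambda_i=\frac{1/\ell_i}{\sum_j 1/\ell_j}.$$
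Positive constants $c,C$ may change from line to line. They may depend on the search problem and the initialization, but not on $N$. The symbol $\asymp$ denotes equality up to such constants.

### 3.2 Score and Budget

The Zen-Score adds up the logarithms of the batch standard deviations of the layers. In wide layers each of these is proportional to the square root of the fan-in [6]. We take the resulting expression, without its additive constant, as the objective:
$$\text{maximize}\quad S=\frac12\sum_{i=1}^D\ell_i\log m_i\qquad\text{subject to}\quad\sum_{j=1}^{L+1}c_j\,n_{j-1}n_j\le B. \tag{1}$$
Suitable coefficients $c_j>0$ give a FLOPs budget or a model-size budget.

The product of the terms of the cost is proportional to $e^{4S}$. On a feasible superlevel set of $S$, each term is therefore bounded above and below, and so is each width. In the log-widths the cost has a positive definite Hessian. Hence (1) has a unique maximizer $m^*$. We use the coordinates
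$$y_i=\frac{\ell_i}{2}\log\frac{m_i^*}{m_i},\qquad u(y)=\sum_i y_i=S(m^*)-S(m).$$
We call $u(y)$ the **deficit** of $y$. The set of feasible architectures with deficit at most $a$ is denoted by $K_a$.

### 3.3 The Search Algorithm

Algorithm 1 is the search of [6], restricted to widths.

> **Algorithm 1.** Start from at most $N$ feasible architectures and repeat:
> 1. Pick a member and a block, both uniformly.
> 2. Copy the member and multiply the width of that block by a uniform number in $[1/2,2]$.
> 3. Add the copy to the population if it is within budget.
> 4. If there are more than $N$ members, drop the one with the lowest score.

The smallest deficit in the population never increases. Its limit $g_\infty$ is the **final gap**.

## 4. The Final Gap of Zen-NAS

We first show that the final gap is positive, then determine its order, and finally remove it by changing the mutation. The proofs are in the appendices.

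### 4.1 Every Population Stalls

An architecture with deficit $\varepsilon$ can lie at distance of order $\sqrt\varepsilon$ from the optimum. The next lemma shows that its descendants travel much less than that.

**Lemma 1.** *There are $a_0>0$ and $C_0\ge1$ with the following property. Suppose the population has $N$ members and its largest deficit is $\varepsilon\le a_0$. Let $X$ be the supremum, over all later members, of the distance to their ancestor in the present population. Then $\mathbb EX\le C_0\,\varepsilon\log(2N)$.*

**Theorem 1.** *For every $N\ge1$ and every initial population that does not contain $m^*$, Algorithm 1 has $g_\infty>0$ almost surely.*

### 4.2 From Population Size to Final Gap

Now draw the $N$ initial members independently from a density $p$ on $K_{\bar a}$, for any fixed $\bar a>0$. Assume that $p$ is Lipschitz on $K_{\bar a}$ and that $p(0)>0$. The uniform density is an example. Assume also that
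$$\zeta\lambda_i<1\quad\text{for all } i. \tag{2}$$
Condition (2) holds whenever the blocks have equal depth.

**Theorem 2.** *There are $c,C>0$ such that for every $x>0$,*
$$e^{-Cx^{(D-1)/4}}\le\liminf_{N\to\infty}\mathbb P\Big(g_\infty>xN^{-\frac4{D-1}}\Big)\le\limsup_{N\to\infty}\mathbb P\Big(g_\infty>xN^{-\frac4{D-1}}\Big)\le e^{-cx^{(D-1)/4}}.$$

In particular, $N^{4/(D-1)}g_\infty$ is bounded away from $0$ and $\infty$ in probability.

The exponent has a heuristic explanation. When the largest deficit is $\varepsilon$, the population fills a lens of thickness $\varepsilon$ and radius $\sqrt\varepsilon$. Accepted mutations have length at most $\varepsilon$, so only members within distance about $\varepsilon$ of the optimum can still reach it. There are about $N\varepsilon^{(D-1)/2}$ of these, and they run out at $\varepsilon=N^{-2/(D-1)}$. This value becomes the final *distance* to the optimum, and the final gap is its square. The score keeps improving long after the optimum has been lost.

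### 4.3 Two-Block Mutation for Reaching the Maximum

**Theorem 3.** *Modify Algorithm 1 so that, with probability $1/2$, it mutates a uniformly chosen pair of blocks by independent factors. For every $N$ and every start in $K_{\bar a}$, the expected smallest deficit after $n$ iterations is at most $C(N/n)^{2/3}$.*

## 5. Zen-NAS vs. Simple Baselines

A random point of $K_{\bar a}$ has deficit below $a$ with probability of order $a^{(D+1)/2}$. For a random point on the budget surface, with continuous positive density at the optimum, the order is $a^{(D-1)/2}$. This gives the following comparison.

| Method | Order of the gap |
|---|---|
| Best of the $N$ initial architectures | $N^{-2/(D+1)}$ |
| Best of $M$ random architectures on the budget surface | $M^{-2/(D-1)}$ |
| Algorithm 1, unlimited iterations | $N^{-4/(D-1)}$ |
| Two-block mutation, $N=1$, $n$ iterations | at most $n^{-2/3}$ |

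Thus Algorithm 1 needs a population of order $a^{-(D-1)/4}$ to reach gap $a$. The proof of Theorem 2 shows that its final order of accuracy is already attained after $O(N^{1+3.8/(D-1)})$ iterations.

These results concern an idealized search. Widths are real numbers and the score is noiseless. Block types, kernel sizes and depths, which [6] also mutates, are held fixed. The text of [6] starts from $N$ random structures, while its pseudocode starts from one. Theorem 1 covers both starts, and Theorem 2 covers the first. Theorem 2 is asymptotic in $N$ for fixed $D$, and we make no claim about trained accuracy.

## 6. Conclusion

For width search under a budget, the optimizer of Zen-NAS does not maximize its score, and a flat score curve does not certify a maximum. The remaining gap has order $N^{-4/(D-1)}$. More iterations cannot close it, and a larger population closes it slowly when there are many blocks. Changing two blocks in one step does close it. The exponent when (2) fails and the regime where $D$ grows with $N$ remain open.

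## Appendix A. Proof of Theorem 1

### A.1 Useful Facts

**Geometry.** Let $r$ be the projection of $y$ onto the hyperplane $u=0$. The cost has negative partial derivatives in $y$ and a positive definite Hessian. By the implicit function theorem, the feasible set is $\{u\ge q(r)\}$, where $q$ is smooth, has a positive definite Hessian, and attains its minimum $0$ at $r=0$. We also write $q(y)$ for $q(r)$. For bounded $a$ and $y\in K_a$, it follows that
$$|y|\le C\sqrt a,\qquad |\nabla q|^2\asymp q\asymp|r|^2,\qquad \operatorname{vol}K_a\asymp a^\zeta,\qquad \tfrac{d}{da}\operatorname{vol}K_a\le Ca^{\zeta-1}. \tag{3}$$

Let $y^{i,v}=y+(v-u(y))e_i$ be the point of deficit $v$ on the $i$-th coordinate line through $y$. It is feasible exactly when $v\ge\varphi_i(y)$, where $\varphi_i\ge0$ solves $\varphi_i=q(y^{i,\varphi_i})$. Implicit differentiation and (3) show that on $K_a$,
$$\varphi_i=q+O(a^{3/2}),\qquad |\nabla\varphi_i|\le C\sqrt a. \tag{4}$$

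**Continuous time.** Give each member an exponential clock of a fixed rate, and start at time $t=1$. This does not change the sequence of populations. A member $y$ then bears the child $y^{i,v}$ at rate $k_i(v-u(y))\,dv$, for $v\ge\varphi_i(y)$. The function $k_i$ has bounded variation and is Lipschitz near $0$, and $k_i(0)\propto1/\ell_i$. We choose the clock rate so that
$$k_i(\xi)=\lambda_i+O(|\xi|).$$
Fix $a_0$ so that $\lambda_i/2\le k_i\le2\lambda_i$ on $[-a_0,a_0]$.

Let $g_t$ and $\varepsilon_t$ be the smallest and largest deficits at time $t$, with $\varepsilon_t=\infty$ while there are fewer than $N$ members. The length of a mutation equals the change in deficit.

### A.2 Proof of Lemma 1

Divide time into epochs. An epoch that starts with values $\varepsilon',g'$ has spread $\Delta=\varepsilon'-g'$. It ends at the first accepted birth after which $\varepsilon_t\le\varepsilon'-\Delta/2$ or $g_t\le g'-\Delta/2$. Each epoch lowers $\varepsilon_t+g_t$ by at least $\Delta/2$, so the spreads sum to at most $4\varepsilon$.

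*Duration.* Suppose $\Delta>0$. Consider the segment of deficits $[g',g'+\Delta/2]$ on the first coordinate line through the best member. No member on this segment is removed during the epoch, and each bears children on it at rate at least $c\Delta$. The epoch is over once there are $N$ such members. Its expected duration is therefore at most $C\log(2N)/\Delta$.

*Long births.* An accepted birth from $y$ in block $i$ has length at most $\sigma=\varepsilon_t-\varphi_i(y)$. Call it long if $\sigma>4\Delta$, and short otherwise. With conditional probability at least $1/16$, the child of a long birth has deficit at most $\varepsilon_t-3\sigma/4$. Since $g_t\ge\varepsilon'-3\Delta/2$ beforehand, this lowers $g_t$ by at least $3\sigma/8$ and ends the epoch.

Consequently each epoch has at most $16$ long births in expectation. Also, $g_t$ can fall by at most $\varepsilon$ in total, so the expected total length of all long births is at most $C\varepsilon$.

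*Short births.* Let $\nu(y)$ count the short births in the lineage of $y$ since the epoch began. Let $W=\sum_y2^{\nu(y)}$, summed over everyone who has been a member during the epoch. Initially $W=N$. Each member has short births at rate at most $C\Delta$, so these increase $\log W$ at expected rate at most $C\Delta$. A long birth at most doubles $W$. At the end of the epoch,
$$\mathbb E\max_y\nu(y)\le\mathbb E\log_2W\le C\log(2N).$$
Short births have length at most $4\Delta$. Summing over epochs proves the lemma. ∎

### A.3 Proof of the Theorem

Put $R=4C_0\log(2N)$. Call a full population with largest deficit $0<\varepsilon\le a_0$ *trapped* if all members satisfy $|y|\ge R\varepsilon$. From a trapped population, Lemma 1 and Markov's inequality show that with probability at least $1/2$, all later members satisfy $|y|\ge R\varepsilon/2$. In that case $g_\infty>0$ by (3).

We claim that there are $a_N,p_N>0$ such that every full population with $0<g_t\le\varepsilon_t\le a_N$ becomes trapped with probability at least $p_N$.

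Write $g=g_t$. Children with deficit in $[g,2g]$ arrive at rate at least $cg$. Children with deficit below $g$ arrive at rate at most $CNg$. So with probability at least $(c/N)^N$, the largest deficit reaches a value $\varepsilon\le2g$ while the smallest is unchanged. All deficits then lie in $[\varepsilon/2,\varepsilon]$.

If this population is not trapped, some member has $|y|<R\varepsilon$. The points $y^{1,0}$ and $y^{2,0}$ are at least $\varepsilon/\sqrt2$ apart, so one of them, say $y^{i,0}$, has norm at least $\varepsilon/3$. Put $\eta=1/(24R)$ and
$$J=\{y^{i,v}:\eta\varepsilon\le v\le2\eta\varepsilon\}.$$
On $J$ we have $q\le CR^2\varepsilon^2$, so $J$ is feasible if $a_N$ is small. Its points have norm at least $\varepsilon/4\ge2\eta\varepsilon R$.

Births into $J$ occur at rate at least $c\eta\varepsilon$, first from $y$ and afterwards from its first child in $J$. Accepted births occur at total rate at most $CN\varepsilon$. With probability at least $(c\eta/N)^N$, the next $N$ accepted children all lie in $J$. They replace the whole population, which is then trapped. This proves the claim.

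On the event $g_\infty=0$ we have $\varepsilon_t\to0$. Indeed, for small $a$, once $g_t\le a/2$ the best member bears children of deficit at most $a$ at rate at least $ca$, and these eventually fill the population. Moreover $g_t>0$ at all finite times, almost surely. So on this event, the conditional probability of $\{g_\infty>0\}$ given the past is eventually at least $p_N/2$. By Lévy's zero–one law it tends to $0$ on the same event. The event therefore has probability zero. ∎

## Appendix B. Proof of Theorem 2

Consider the *free process*, in which every feasible child is kept and nobody is removed. A *barrier* is a non-increasing function $\theta:[1,\infty)\to[0,\bar a]$. An individual is *$\theta$-admissible* if each of its proper ancestors had deficit at most $\theta(s-)$ at the time $s$ when it bore the next individual in the lineage.

Let $Z^\theta(t,a)$ count the admissible individuals born by time $t$ with deficit at most $a$. This count is non-decreasing in $\theta$, $t$ and $a$. We run Algorithm 1 inside the free process by ignoring births from individuals that are not current members. By induction on births, its population consists exactly of the individuals counted by
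$$Z^{\varepsilon}(t,\varepsilon_t)=N. \tag{5}$$

For deterministic $\theta$, the count $Z^\theta(t,a)$ is a sum of $N$ independent copies of a variable $Y$, one for each initial family. Its mean is $\mathbb EY=\mu^\theta(t,a)=\int_{K_a}w(y,t)\,dy$, where
$$w(y,t)=p(y)+\int_1^t\sum_i\int_{\varphi_i(y)\le v\le\theta(s)}k_i(u(y)-v)\,w(y^{i,v},s)\,dv\,ds. \tag{6}$$
Put $G(t)=\exp\int_1^t\theta$ and $\hat\theta=\theta+C\theta^2$.

### B.1 Useful Lemmas

The first lemma describes the mean density.

**Lemma 2.** *Suppose $\theta(t)\le A\log(2t)/t$ on $[1,T]$. Then $w\le CG$ and $\partial_tw\le C\theta G$. Moreover there is $\gamma\in[c,C]$ such that*
$$w(y,t)=G(t)\big(\gamma e^{-tq(y)}+O(t^{-1/5})\big)\qquad\text{for } y\in K_{\theta(t)},\ t\le T.$$
*The constants depend on $\theta$ and $T$ only through $A$.*

*Proof.* On $K_{\theta(s)}$, the kernel in (6) has mass at most $\hat\theta(s)$. Since $\int\theta^2\le C$, Gronwall's inequality gives $w\le CG$ on $K_{\theta(t)}$. Substituting this in (6) gives the first two bounds for all feasible $y$.

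Next take $y,y'\in K_{\theta(t)}$ with equal deficits. Then $y^{i,v}-y'^{\,i,v}=y-y'$ and the factors $k_i$ agree. By (4), the ranges of integration differ by at most $C\sqrt{\theta(s)}\,|y-y'|$. Fix $y-y'$, and let $P(t)$ be the supremum of $|w(y,t)-w(y',t)|/|y-y'|$ over such pairs. We obtain
$$P(t)\le C+\int_1^t\big(\hat\theta P+C\sqrt\theta\,G\big),\qquad\text{hence}\qquad P(t)\le CG(t)\Big(1+\int_1^t\sqrt\theta\Big)\le CG(t)\,t^{0.51}.$$

For an arbitrary pair in $K_{\theta(t)}$, the points $y^{i,v}$ and $y'^{\,i,v}$ have equal deficits and are within $C|y-y'|$ of each other. The factors $k_i$ differ by at most $C\theta(s)|y-y'|$ in $L^1([0,\theta(s)])$. Thus $w(\cdot,t)$ is Lipschitz on $K_{\theta(t)}$ with constant at most
$$C+C\int_1^t(\theta P+\sqrt\theta\,G)\le CG(t)\,t^{0.51}.$$

We can now replace $w(y^{i,v},s)$ by $w(y,s)$ in (6). By (4) and $\sum_i\lambda_i=1$, the function $V=w/G$ satisfies, on $K_{\theta(t)}$,
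$$\partial_tV=-qV+O(\theta^{3/2}+\theta^2t^{0.51})=-qV+O(t^{-1.48}). \tag{7}$$
Set $\gamma=V(0,T)$. Then $V(0,s)=\gamma+O(s^{-0.48})$. For $y\in K_{\theta(t)}$ and $s=\sqrt t$, the Lipschitz bound gives $V(y,s)=\gamma+O(t^{-1/5})$. Integrating (7) from $s$ to $t$ gives the stated formula.

It remains to bound $\gamma$ from below. Choose a large constant $t_0$, so that $w\ge p\ge p(0)/2$ on $K_{\theta(t_0)}$. Let $\tilde w$ solve (6) from time $t_0$ with initial value $1$. The estimates above apply to $\tilde w$, with $G/G(t_0)$ in place of $G$ and with constants independent of $t_0$. Hence
$$\tilde w(0,t)\,G(t_0)/G(t)=1+O(t_0^{-0.48})\ge1/2.$$
Since the kernel is nonnegative, $w\ge p(0)\tilde w/2$ on $K_{\theta(t)}$, and so $\gamma\ge c$. If $T<t_0$, use $w\ge p$ directly. ∎

A barrier that keeps the mean population nearly constant must be close to $\zeta/t$.

**Lemma 3.** *There are $c_1>0$ and $C_1\ge\bar a$ with the following property. If $\kappa\le1/2$ and $|\mu^\theta(t,\theta(t))-1|\le\kappa$ on $[1,T]$, then $|t\theta(t)-\zeta|\le C_1(\kappa+t^{-c_1})$ on $[1,T]$.*

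*Proof.* Shrink $a_0$ so that $p\ge c$ on $K_{a_0}$, and put $a=\min(\theta(t),a_0)$. Keep in (6) only the mutations of block 1 inside $K_a$. This gives $w(y,t)\ge ce^{c(t-1)a}$ on $K_{a/2}$, so $a^\zeta e^{c(t-1)a}\le C$. Therefore $\theta(t)\le A\log(2t)/t$ for a constant $A$, and Lemma 2 applies.

Let $Q$ be the quadratic Taylor term of $q$ at $0$, and put
$$z=t\theta(t),\qquad\Psi(z)=D^{-1/2}\int e^{-Q(r)}(z-Q(r))_+\,dr.$$
Then $\Psi'>0$ on $(0,\infty)$ and $\Psi(z)\asymp\min(z,z^\zeta)$. Integrate the formula of Lemma 2 over $K_{\theta(t)}$ and rescale $r$ by $\sqrt t$. Since $q=Q+O(|r|^3)$ and $z\le A\log(2t)$,
$$\mu^\theta(t,\theta(t))=\gamma\,G(t)\,t^{-\zeta}\,\Psi(z)\big(1+O(t^{-1/6})\big).$$

Set $F(t)=\log\big(\gamma G(t)t^{-\zeta}\Psi(\zeta)\big)$. For $t$ beyond a constant $t_0$,
$$tF'=z-\zeta,\qquad\log\frac{\Psi(z)}{\Psi(\zeta)}=-F+O(\kappa+t^{-1/6}).$$
The value $F(t_0)$ is bounded, and $F'$ has the sign of $-F$ whenever $|F|$ is large. So $F$ stays bounded and $z$ stays in a compact subset of $(0,\infty)$. By the mean value theorem,
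$$tF'=z-\zeta=-\beta(t)\big(F+O(\kappa+t^{-1/6})\big),\qquad c\le\beta(t)\le C.$$
Solving this linear equation gives $F=O(\kappa+t^{-c_1})$, and hence the same bound for $z-\zeta$. Enlarging $C_1$ covers $t\le t_0$. ∎

Call a barrier *regular* on an interval if $\theta(s)\le C/s$ and $\int_s^t\theta\le\zeta\log(t/s)+C$ there, for $s\le t$. The next lemma limits the contribution of a single family. It is the only place where (2) is used directly.

**Lemma 4.** *Let $\theta$ be regular on $[1,t]$ and let $ct^{-2}\le a\le\theta(t)$. Then*
$$\mathbb E\binom Yn\le\Gamma^{n-1}\,\mathbb EY\quad(n\ge1),\qquad\text{where}\quad\Gamma=C\,t^\zeta a^{(\zeta+1)/2}.$$
*The inequality remains true, with the same $\Gamma$, for any smaller barrier and any smaller level.*

*Proof.* For an individual at $y$ at time $s$, count it and its admissible descendants born in $(s,t]$, retaining those of deficit at most $a$. Let $h^{(n)}_s(y)$ be the $n$-th binomial moment of this count, and put $h=h^{(1)}$. All moments are finite, by comparison with a Yule process. Define
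$$\mathcal L_sf(y)=\mathbf 1\{u(y)\le\theta(s)\}\sum_i\int_{v\ge\varphi_i(y)}k_i(v-u(y))\,f(y^{i,v})\,dv.$$
The generating function $\phi$ of the count solves $-\partial_s\phi=\phi\,\mathcal L_s(\phi-1)$. Comparing coefficients,
$$-\partial_sh^{(n)}=\mathcal L_sh^{(n)}+\sum_{j=1}^{n-1}h^{(j)}\mathcal L_sh^{(n-j)},\qquad h_t=\mathbf 1_{K_a},\qquad h_t^{(n)}=0\ \ (n\ge2).$$

Let $\Gamma_s=\int_s^t\sup_y\mathcal L_{s'}h_{s'}\,ds'$. By induction on $n$, the function $\Gamma_s^{n-1}h_s$ is a supersolution of the $n$-th equation, so $h_s^{(n)}\le\Gamma_s^{n-1}h_s$. Integrating against $p$ gives the moment bound with $\Gamma_1$ in place of $\Gamma$. Since $\Gamma_1$ is monotone in the barrier and the level, it suffices to show $\Gamma_1\le\Gamma$.

The function $h_s$ vanishes outside $K_{\theta(s)}$. For a nonempty set $I$ of blocks, let $H_I(s)$ be the supremum of $\int h_s\,dy_I$ over the remaining coordinates. Then $\Gamma_1\le C\sum_i\int_1^tH_{\{i\}}$. Let $\tau$ be the point of $[1,t]$ nearest to $a^{-1/2}$, so that $\tau\asymp a^{-1/2}$. Put $\Lambda=t^\zeta a^{(\zeta+1)/2}$.

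*Times $s\ge\tau$.* Expand $h_s$ over lineages $y^{(0)}=y,\dots,y^{(n)}$ with birth times $s<t_1<\dots<t_n\le t$. The constraints are $u(y^{(l-1)})\le\theta(t_l)$ and $u(y^{(n)})\le a$. They force step $l$ to have length at most $\theta(t_l)$, so $|y|\le C/\tau+\sum_l\theta(t_l)$.

Integrate over the deficits of $y^{(n)},\dots,y^{(1)}$, then over one coordinate of $y$ in $I$, and then over the other coordinates in $I$. Summing over the mutated blocks gives
$$H_I(s)\le a\,\exp\Big(\int_s^t\hat\theta\Big)\ \mathbb E\Big(\frac C\tau+2\sum_l\theta(t_l)\Big)^{|I|-1},$$
where the $t_l$ now form a Poisson process of intensity $\hat\theta$ on $[s,t]$. The $j$-th cumulant of $\sum_l\theta(t_l)$ is $\int_s^t\theta^j\hat\theta\le C\tau^{-j}$ for $j\le D$. Therefore
$$H_I(s)\le C\Lambda\,\tau^{-|I|}(\tau/s)^\zeta\qquad(s\ge\tau). \tag{8}$$

*Times $s\le\tau$.* Write $\lambda_I=\sum_{i\in I}\lambda_i$. Integrate the equation for $h$ over $y_I$. A mutation in $i\in I$ contributes at most $(\lambda_i+C\theta)\theta H_I$, and a mutation in $i\notin I$ contributes at most $CH_{I\cup\{i\}}$. Thus
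$$H_I(s)\le H_I(\tau)+\int_s^\tau\Big((\lambda_I\theta+C\theta^2)H_I+C\sum_{i\notin I}H_{I\cup\{i\}}\Big).$$
We claim that
$$H_I(s)\le C\Lambda\,\tau^{-|I|}(\tau/s)^{\zeta\lambda_I}\qquad(s\le\tau). \tag{9}$$
Use downward induction on $|I|$. By regularity, the Gronwall factor from $s'$ to $s$ is at most $C(s'/s)^{\zeta\lambda_I}$. The term $H_I(\tau)$ is covered by (8). The term indexed by $i$ contributes the right side of (9) times $C\tau^{-1}\int_0^\tau(\tau/s')^{\zeta\lambda_i}ds'$, which is bounded by (2). This proves (9).

Finally integrate (8) and (9) for $I=\{i\}$. Since $\zeta\lambda_i<1<\zeta$, we get $\Gamma_1\le C\Lambda$. ∎

From now on, put
$$T=N^{3.8/(D-1)},\qquad\kappa=1/\log N.$$
We can now control the random barrier $\varepsilon_t$ up to time $T$.

**Lemma 5.** *With probability tending to one, $|t\varepsilon_t-\zeta|\le C_1(\kappa+t^{-c_1})$ for all $t\in[1,T]$.*

*Proof.* Define
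$$\overline\theta(t)=\min\Big\{\bar a,\ \frac{\zeta+2C_1(\kappa+t^{-c_1})}{t}\Big\}.$$
This barrier is regular on $[1,2T]$, because $\kappa\log T$ is bounded. We first show that, with probability tending to one,
$$|Z^\theta(t,a)/N-\mu^\theta(t,a)|\le\kappa\quad\text{for all barriers }\theta\le\overline\theta,\ \text{all } t\le T\text{ and all } a\le\overline\theta(t). \tag{10}$$

Let $\delta=(\log N)^{-3}$ and $t_j=(1+\delta)^j$. On $[t_j,t_{j+1})$, let $\theta^+$ be $\theta(t_j)$ rounded up, and let $\theta^-$ be $\theta(t_{j+1})$ rounded down. Rounding is to multiples of $\delta/T$ and is capped at $\bar a$. Round $a$ to $a^\pm$ in the same way, and round $t$ to the adjacent grid times $t^\pm$.

There are $\exp(O(\log^5N))$ rounded triples. They all lie below the regular barrier $\min\{\bar a,(1+C\delta)\overline\theta\}$. Summation by parts gives $\int_1^{2T}(\theta^+-\theta^-)\le C\delta\log N$.

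We compare the means of the upper and lower triples. By (3) and Lemma 2, rounding $t$ and $a$ changes $\mu$ by at most $C\delta$. Subtracting the two versions of (6) and applying Gronwall's inequality gives
$$w^{\theta^+}(y,t)-w^{\theta^-}(y,t)\le Ct^\zeta\int_1^t(\theta^+-\theta^-).$$
This holds first on $K_{\theta^-(t)}$, and then for all feasible $y$ by substitution in (6). Since $\operatorname{vol}K_{a^+}\le Ct^{-\zeta}$, the two means differ by $O(\delta\log N)=o(\kappa)$.

For each rounded triple, $\mathbb EY\le C$, and Lemma 4 applies with $\Gamma\le CT^{(\zeta-1)/2}=CN^{0.95}$. For $0<b<1/\Gamma$ it yields
$$\mathbb E(1+b)^Y\le1+\frac{b\,\mathbb EY}{1-b\Gamma},\qquad\mathbb Ee^{-bY}\le1-b\,\mathbb EY+\frac{b^2}2(1+2\Gamma)\mathbb EY.$$
Take $b=c\kappa/(1+\Gamma)$ in Chernoff's bound. A deviation of $Z/N$ from its mean by $\kappa/2$ then has probability at most $2\exp(-c\kappa^2N^{0.05})$. A union bound and the monotonicity of $Z$ prove (10).

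Assume (10). Almost surely $\varepsilon_1<\bar a=\overline\theta(1)$. Let $T'$ be the supremum of the times $t\le T$ for which $\varepsilon\le\overline\theta$ on $[1,t]$. This inequality also holds at $T'$, because $\varepsilon$ is non-increasing and $\overline\theta$ is continuous.

By (5) and (10), applied to $\min(\varepsilon,\overline\theta)$, Lemma 3 holds for $\varepsilon$ on $[1,T']$. In particular $\varepsilon_{T'}<\overline\theta(T')$, which forces $T'=T$. ∎

### B.2 Proof of the Upper Bound

Fix $x>0$ and put $a=xN^{-4/(D-1)}$. Let $\underline\theta(t)$ be the value of $\big(\zeta-C_1(\kappa+s^{-c_1})\big)/s$ at $s=\max(t,t_0)$, where $t_0$ is a large constant. For large $N$ this is a regular barrier with $G(T)\asymp T^\zeta$. By Lemma 5 and the monotonicity of $\varepsilon$, with probability tending to one,
$$\underline\theta\le\varepsilon\le\overline\theta\quad\text{on }[1,T]. \tag{11}$$

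Let $Y$ be the contribution of one family to $Z^{\underline\theta}(T,a)$. Since $Ta\to0$, Lemma 2 gives $\mathbb EY\ge c(Ta)^\zeta$. Since also $T^2a\to\infty$, Lemma 4 applies, with $\Gamma=CT^\zeta a^{(\zeta+1)/2}$. This tends to infinity, because $3.8\zeta>2(\zeta+1)$ for $\zeta\ge3/2$. By the Cauchy–Schwarz inequality,
$$\mathbb P(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac{\mathbb EY}{1+2\Gamma}\ge c\,a^{(\zeta-1)/2}=\frac{c\,x^{(D-1)/4}}{N}.$$
If (11) holds and some family has $Y>0$, then $g_\infty\le g_T\le a$. The $N$ families are independent, so
$$\limsup_{N\to\infty}\mathbb P(g_\infty>a)\le\exp(-cx^{(D-1)/4}).$$

### B.3 Proof of the Lower Bound

Put $\rho=\sqrt a$ and $\tau=1/\rho$. For large $N$ we have $1<\tau<T$.

If $g_\infty\le a$, then by (3) the best member eventually satisfies $|y|\le C\rho$. On the event (11), Lemma 1 bounds the expected travel after time $T$ by $C\log N/T=o(\rho)$. So, outside an event of vanishing probability, $g_\infty\le a$ implies that some member at time $T$ has $|y|\le C_2\rho$.

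Call a family *successful* if it contains a $\overline\theta$-admissible individual born by time $T$ with $u(y)\le\overline\theta(T)$ and $|y|\le C_2\rho$. By (11), it suffices to bound from below the probability that no family is successful.

Follow the lineage of such an individual. Its last individual born by time $\tau$ lies at some $y'\in K_{\overline\theta(\tau)}$. A later birth in the lineage, at time $s$, has both parent and child in $K_{\overline\theta(s)}$. Such births have length at most $C/s$ and occur at rate at most $C/s$ per individual. The expected number of such lineages from $y'$ with $n$ births in $[\tau,2^{j+1}\tau]$ is therefore at most
$$\frac{(C(j+1))^n}{n!}\le\exp\big(eC(j+1)-n\big).$$

For $R\ge0$, take $n=\lceil R+(eC+1)(j+1)\rceil$ and sum over $j\ge0$. With probability at least $1-e^{-R}$, every such lineage from $y'$ travels at most
$$\sum_{j\ge0}\frac{C(R+j+1)}{2^j\tau}\le C(R+1)\rho.$$
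Hence an individual at $y'$ leads to success with probability at most $Ce^{-c|y'|/\rho}$.

By Lemma 2, the mean density of one family at time $\tau$ is at most $C\tau^\zeta$. It follows that
$$\mathbb P(\text{a given family is successful})\le C\tau^\zeta\int_{\mathbb R^D}e^{-c|y'|/\rho}\,dy'\le C\rho^{D-\zeta}=\frac{C\,x^{(D-1)/4}}{N}.$$
The barrier $\overline\theta$ is deterministic, so the families succeed independently. Therefore
$$\liminf_{N\to\infty}\mathbb P(g_\infty>a)\ge\exp(-Cx^{(D-1)/4}),$$
which completes the proof of Theorem 2. ∎

## Appendix C. Proof of Theorem 3

Let the best member $y$ have deficit $g>0$. The entries of $\nabla q(y)$ sum to zero, so there are $i\ne j$ with $(e_i-e_j)\cdot\nabla q\le-c|\nabla q|$. For a small constant $\eta$, consider
$$y'=y+\alpha(e_i-e_j)-\beta e_i,\qquad\alpha\in[\eta\sqrt g,\,2\eta\sqrt g],\quad\beta\in[\eta^2g,\,2\eta^2g].$$
Then $u(y')=g-\beta$. By (3) and Taylor's formula,
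$$q(y')\le q(y)-c\eta\sqrt{g\,q(y)}+C\eta^2g.$$
For small $\eta$ the right side is at most $g-\beta$, both when $q(y)\le g/2$ and when $g/2<q(y)\le g$. So $y'$ is feasible.

These points fill an area $\eta^3g^{3/2}$, on which the mutation density is bounded below. The best member is selected with probability at least $1/N$. Let $\bar g_n$ be the expected smallest deficit after $n$ iterations. Jensen's inequality gives
$$\bar g_{n+1}\le\bar g_n-\frac cN\,\bar g_n^{5/2}.$$
Hence $\bar g_{n+1}^{-3/2}\ge\bar g_n^{-3/2}+c/N$, and so $\bar g_n\le C(N/n)^{2/3}$. ∎
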